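\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\smartstart}{\textsc{SmartStart}}
\newcommand{\ssop}{\textup{SSOP}}
\newcommand{\costalg}{|\mathrm{SSOP}|}
\newcommand{\costopt}{|\mathrm{OPT}|}

\title{Waiting with predictions has a short analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online traveling salesman problem (OLTSP) and the online dial-a-ride problem (OLDARP), a server must handle requests released over time and be back at its origin as early as possible. Liang, Li, Liao and Stein added binary predictions to the \smartstart\ algorithm, and bounded the consistency and robustness of the resulting algorithm, \ssop, by an analysis with ten cases.

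We derive the same bounds from one formula for the completion time and one convex combination. The proof uses no outside result and covers the whole range of parameters. It also makes explicit what the consistency bound requires of the predictions, and an example shows that this requirement cannot be dropped. As a special case, we recover the classical bound for \smartstart\ without its assumption $\theta\ge\rho$.
\end{abstract}

\section{Introduction}

A vehicle at a depot often has to decide when to leave without knowing which orders are still to come. If it leaves too soon it needs a second trip, and if it leaves too late it has wasted time. A \emph{learning-augmented algorithm} consults a prediction when it makes such a decision. It is judged by its \emph{consistency}, the guarantee under accurate predictions, and by its \emph{robustness}, the guarantee under arbitrary ones~\cite{PSK}.

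We consider this question for the OLTSP and the OLDARP. Ausiello et al.~\cite{AFLST} gave a $2$-competitive algorithm for the OLTSP. Ascheuer et al.~\cite{AKR} introduced \smartstart, which serves requests in batches and waits between batches according to a parameter $\theta>1$. If each batch is routed within a factor $\rho\le\theta$ of optimal, its competitive ratio is at most $\max\{\theta,\rho(1+\frac1{\theta-1}),\frac\theta2+\rho\}$. Birx and Disser~\cite{BD} analyzed \smartstart\ on the line when the server need not return, distinguishing whether or not it waits before its last batch.

Predictions for these problems were studied by Bernardini et al.~\cite{BLMMSS} and Hu et al.~\cite{HWLCL}, whose algorithms receive a forecast at the outset. Liang et al.~\cite{LLLS} instead use \emph{online} predictions: before each batch, one bit tells their algorithm \ssop\ to leave earlier or later than \smartstart\ would. Their main theorem~\cite[Theorem~4]{LLLS} bounds the consistency and robustness of \ssop. Its proof, the only one we know of, treats ten cases and imports a lemma from~\cite{AKR}.

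\medskip
\noindent{\bf Our contribution.}
First, we give a short, self-contained proof of that theorem (Theorem~\ref{thm:main}). It holds for every confidence level $\lambda\in(\frac1\theta,1]$. By contrast, the calculations in Cases~2-1 and~2-2 of \cite[Lemma~7]{LLLS} need $\lambda\theta$ and $\theta/\lambda$, respectively, to lie in $[\rho,2\rho]$. For the recommended values $\rho=1.5$ and $\theta\approx2.3028$, both conditions fail as $\lambda$ approaches $1/\theta$.

Second, we make the consistency statement precise. Liang et al.\ do not define when a binary prediction is accurate, and they count Case~2-2 toward robustness only. We ask of an accurate predictor only that it never causes the server to leave early and miss a request that would have arrived during the longer wait. Our consistency bound covers all runs in their other nine cases, whatever the predictions, and also the runs of Case~2-2 with accurate predictions. With no condition on the predictions the bound is false (Remark~\ref{rem:needed}).

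For completeness, we also shorten the proof of their lower bound of~$2$.

\medskip
\noindent{\bf Technical Overview.}
The earlier proofs~\cite{AKR,LLLS} branch on the state of the server when the last request arrives. We do not need to know this state, because the last batch starts at the maximum of three times: the last arrival, the waiting threshold, and the end of the previous batch.

Only the third time needs an argument, and the idea of comparing with the final part of the optimal route is due to Ascheuer et al.~\cite{AKR}. They, and Liang et al., carry the distance from the origin to the first ignored request through three inequalities, which is where the conditions on the parameters arise. We simply walk that final part backwards and then forwards. The resulting estimate also follows from their inequalities, but it contains no distance, and it exhibits the ratio as at most a weighted average of two terms of the claimed bound. Finally, we measure from the first \emph{arrival} in the last batch rather than from the previous \emph{departure}. This lets one inequality handle late starts and accurate early starts alike.

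\section{Preliminary}

A server starts at the origin of a metric space at time $0$ and moves with at most unit speed. A request $x_i=(a_i,b_i,t_i)$ of the OLDARP becomes known at time $t_i\ge0$. It must be picked up at $a_i$, no earlier than $t_i$, and carried to $b_i$. The capacity of the server plays no role below. The OLTSP is the case $a_i=b_i$, written $x_i=(a_i,t_i)$. The requests satisfy $t_1\le\dots\le t_n$, and the algorithm does not know $n$.

\medskip
\noindent{\bf Competitive analysis.}
The cost $|\mathrm{ALG}|$ is the time at which the server has served all requests and is back at the origin. The least cost achievable with full knowledge of the input is $\costopt$. We ignore the trivial case $\costopt=0$. An upper bound on $|\mathrm{ALG}|/\costopt$ is a \emph{robustness} bound if it holds for all predictions, and a \emph{consistency} bound if it holds for accurate ones.

\medskip
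\noindent{\bf Schedule-based algorithms.}
A \emph{schedule} for a set of released requests is a walk from the origin to the origin that serves them. A schedule-based algorithm alternates between staying at the origin and performing a schedule for all released, unserved requests. A request that arrives after a schedule has begun is left for the next one. Schedules are computed by a $\rho$-approximation algorithm, $\rho\ge1$: each is at most $\rho$ times as long as any schedule for the same requests. For the OLTSP, Christofides' algorithm~\cite{Chr} gives $\rho=1.5$ in polynomial time.

\section{Lower Bound for Schedule-based Algorithms}

This section is independent of the main proof, and it uses the model of \cite[Theorem~2]{LLLS}. A deterministic algorithm is told finitely many future requests and may include them in its schedule. All of them do arrive, but others may arrive too. A schedule ignores any request that was neither released nor predicted when it began.

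\begin{theorem}[\cite{LLLS}, Theorem 2]
In this model, no schedule-based algorithm for the OLTSP on the line has a competitive ratio below $2$.
\end{theorem}

\begin{proof}
As in~\cite{LLLS}, release $(1,0)$, and let the predicted requests have the form $y_z=(1-z,1+z)$ with $0<z\le1$. The trip from $0$ to $1$ and back serves $(1,0)$ and every $y_z$ with $z\in[0,1]$, so $\costopt=2$.

Suppose that the first schedule begins at time $t$. It ends no earlier than $t+2$, which suffices if $t\ge2$. Otherwise add the request $y_z$ with $z=t/2$, decreasing $z$ slightly if this request was predicted. It arrives at time $1+z>t$ and needs a second schedule. The cost is then at least $t+2+2(1-z)\ge4$.
\end{proof}

\section{Algorithm}

We recall \ssop\ from~\cite{LLLS}. Fix $\theta>1$ and $\lambda\in(\frac1\theta,1]$, and put
\[
\theta_-=\lambda\theta,\qquad \theta_+=\theta/\lambda,\qquad\text{so that}\quad 1<\theta_-\le\theta\le\theta_+ .
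\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm \ssop.}
\begin{enumerate}
\item \emph{Idle.} Stay at the origin while no request is pending.
\item \emph{Predicting.} On returning to the origin with pending requests, or on an arrival while at the origin, compute a schedule $R$ for all pending requests. The prediction selects the \emph{late-start gadget}, $\alpha=\theta_-$, or the \emph{early-start gadget}, $\alpha=\theta_+$.
\item \emph{Waiting.} Leave as soon as the current time $t$ satisfies $t\ge|R|/(\alpha-1)$, where $|R|$ is the length of $R$.
\item \emph{Working.} Perform $R$ to its end, ignoring new requests.
\end{enumerate}
\end{minipage}}
\end{center}

It will not matter whether the predictor keeps one bit per schedule or revises it on arrivals. For $\lambda=1$ the algorithm is \smartstart.

The advice to start early is a prediction that waiting longer would collect no further request. We name the event that refutes it.

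\begin{definition}\label{def:premature}
A schedule of length $\ell$ that begins at time $s$ is \emph{premature} if some request arrives at a time $t$ with $s<t<\ell/(\theta_--1)$. The predictions are \emph{accurate} if no schedule is premature.
\end{definition}

A late-start schedule is never premature. Let $\hat t_f$ be the threshold $|R|/(\alpha-1)$ of the last schedule. As in the analysis of~\cite{LLLS}, the \emph{waiting error} is $\varepsilon_f=|\hat t_f-t_n|$.

\begin{theorem}[cf.\ \cite{LLLS}, Theorem 4]\label{thm:main}
Let $\rho\ge1$, $\theta>1$ and $\lambda\in(\frac1\theta,1]$. For the OLTSP and the OLDARP, every run of \ssop\ satisfies the robustness bound
\begin{equation}\label{eq:rob}
\frac{\costalg}{\costopt}\le
\max\Bigl\{\frac\theta\lambda,\ \rho\Bigl(1+\frac1{\lambda\theta-1}\Bigr),\ \frac\theta{2\lambda}+\rho\Bigr\}.
\end{equation}
If the predictions are accurate, it also satisfies the consistency bound
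\begin{equation}\label{eq:con}
\frac{\costalg}{\costopt}\le
\max\Bigl\{\lambda\theta+\frac{\lambda\theta\,\varepsilon_f}{\costopt},\
\rho\Bigl(1+\frac1{\theta/\lambda-1}\Bigr)+\frac{\varepsilon_f}{\costopt},\
\frac{\lambda\theta}2+\rho\Bigr\}.
\end{equation}
More generally, \eqref{eq:con} holds unless the second-to-last schedule is premature and ends after $\max\{t_n,\hat t_f\}$.
\end{theorem}

Adapting the shorthand of~\cite{LLLS}, we write the terms of these bounds with the functions
\[
A(\beta)=\beta,\qquad B(\beta)=\rho\Bigl(1+\frac1{\beta-1}\Bigr),\qquad C(\beta)=\frac\beta2+\rho\qquad(\beta>1).
\]

\begin{corollary}[cf.\ \cite{LLLS}, Corollary 5]\label{cor:numbers}
Let $\theta(\theta-1)=2\rho$. Then $\costalg/\costopt$ is always at most $B(\theta_-)$, and it is at most $C(\theta_-)$ if the predictions are accurate and $\varepsilon_f=0$. For $\rho=1.5$ these bounds are about $1.5+\frac{1.5}{2.3028\lambda-1}$ and $1.1514\lambda+1.5$.
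\end{corollary}

\section{Analysis}

Fix a run of \ssop. We use the following notation.

\begin{center}
\begin{tabular}{ll}
\hline
Notation & Definition\\
\hline
$T$ & the optimal cost $\costopt$\\
$L$, $\alpha$ & the length and gadget of the last schedule, so that $L=(\alpha-1)\hat t_f$\\
$r$ & the earliest arrival time of a request in the last schedule\\
$e$ & the time at which the second-to-last schedule ends ($0$ if there is none)\\
\hline
\end{tabular}
\end{center}

Since the optimal route serves every request, $t_n\le T$ and $L\le\rho T$. Lemma~\ref{lem:alg} records what we need about the waiting rule, and Lemma~\ref{lem:opt} what we need about the optimal route.

\begin{lemma}\label{lem:alg}
We have $\costalg=\max\{t_n,\hat t_f,e\}+L$. Moreover, $e\le\theta_+r$, and $e\le\theta_-r$ unless the second-to-last schedule is premature.
\end{lemma}

\begin{proof}
The last schedule cannot begin before $\max\{t_n,e\}$. From that time on, neither the schedule nor the gadget changes, so the server leaves at time $\max\{t_n,e,\hat t_f\}$.

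Let the second-to-last schedule, if there is one, begin at time $s$ and have length $\ell$. Then $s<r$, so $e\le r+\ell$. Either gadget ensures $\ell\le(\theta_+-1)s\le(\theta_+-1)r$. If the schedule is not premature, then $\ell\le(\theta_--1)r$ by Definition~\ref{def:premature}.
\end{proof}

\begin{lemma}\label{lem:opt}
For every $\beta>1$ we have $\beta r+L\le\max\{A(\beta),C(\beta)\}\,T$.
\end{lemma}

\begin{proof}
Consider the optimal route from the moment it first picks up a request of the last schedule. This walk has length at most $T-r$ and ends at the origin. Traversing it backwards without load, and then forwards, gives a schedule for those requests. Hence $L\le2\rho(T-r)$. Writing $L=x\rho T$ with $x\in[0,1]$, we get $r\le(1-\frac x2)T$, and so
\[
\frac{\beta r+L}{T}\le\beta\Bigl(1-\frac x2\Bigr)+x\rho=(1-x)A(\beta)+x\,C(\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
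Let $m=\max\{t_n,\hat t_f\}$. By Lemma~\ref{lem:alg}, $\costalg$ is the larger of $m+L$ and $e+L$. Since $L=(\alpha-1)\hat t_f$, we have
\[
m+L\le\alpha m\qquad\text{and}\qquad \hat t_f+L=\alpha\hat t_f=\Bigl(1+\frac1{\alpha-1}\Bigr)L\le B(\alpha)T.
\]

\emph{Robustness.} As $\theta_-\le\alpha\le\theta_+$ and $B$ is decreasing, these facts and the two lemmas give
\begin{align*}
m+L&\le\max\{\alpha t_n,\alpha\hat t_f\}\le\max\{A(\theta_+),B(\theta_-)\}\,T,\\
e+L&\le\theta_+r+L\le\max\{A(\theta_+),C(\theta_+)\}\,T.
\end{align*}
This is \eqref{eq:rob}.

\emph{Consistency.} Both $t_n$ and $\hat t_f$ are within $\varepsilon_f$ of $m$. Therefore
\begin{align*}
m+L&\le\theta_-(t_n+\varepsilon_f)\le A(\theta_-)T+\theta_-\varepsilon_f&&\text{if }\alpha=\theta_-,\\
m+L&\le\hat t_f+L+\varepsilon_f\le B(\theta_+)T+\varepsilon_f&&\text{if }\alpha=\theta_+.
\end{align*}
The term $e+L$ matters only if $e>m$. Then the second-to-last schedule is not premature, by hypothesis, and the two lemmas give
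\[
e+L\le\theta_-r+L\le\max\{A(\theta_-),C(\theta_-)\}\,T.
\]
This proves \eqref{eq:con}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:numbers}]
We have $\theta_-\theta_+=\theta^2=2\rho+\theta$, and $\rho\ge1$ gives $2\le\theta\le2\rho$. Thus
\[
\theta_+(\theta_--1)\le2\rho\le\theta_-(\theta_+-1),
\]
which says that $C(\theta_+)\le B(\theta_-)$ and $B(\theta_+)\le C(\theta_-)$. Next, $A(\theta_-)\le C(\theta_-)$ because $\theta_-\le2\rho$. Finally, $A(\theta_+)\le B(\theta_-)$ because $\theta_-\theta_+\le4\rho\le\rho\,\theta_-^2/(\theta_--1)$.
\end{proof}

\begin{remark}\label{rem:needed}
Bound \eqref{eq:con} can fail for inaccurate predictions, even when $\varepsilon_f=0$. Take $\rho=1.5$, $\theta=\frac{1+\sqrt{13}}2$ and $\lambda=\frac12$, so that $\theta_+-1=\sqrt{13}$. On the line, release $(1,0)$ and $(1.1,\,2.2/\sqrt{13})$, use shortest schedules, and always predict an early start.

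The first schedule begins at time $2/\sqrt{13}$ and is premature. The second has length $2.2$, so $\hat t_f=t_n$ and $\varepsilon_f=0$. We get $\costalg=2/\sqrt{13}+4.2$ and $\costopt=2.2$. The ratio exceeds $2.16$, whereas the right side of \eqref{eq:con} is below $2.08$. Hence the minimum of \eqref{eq:rob} and \eqref{eq:con}, displayed in \cite[Table~1]{LLLS}, should not be read as a bound on every run.
\end{remark}

\section{Conclusion}

Both guarantees of \ssop\ follow from the formula for its last departure and three facts about the optimum: $t_n\le T$, $L\le\rho T$ and $L\le2\rho(T-r)$. Setting $\lambda=1$ in \eqref{eq:rob} gives the bound of Ascheuer et al.\ for \smartstart, for all $\theta>1$ and $\rho\ge1$. The proof also shows that only the predictions for the last two schedules enter the consistency bound. It may be worth looking for the same structure in other problems where an online algorithm delays batches of work.

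\begin{thebibliography}{9}

\bibitem{AKR}
N.~Ascheuer, S.~O. Krumke, and J.~Rambau.
Online dial-a-ride problems: Minimizing the completion time.
In \emph{STACS 2000}, LNCS 1770, pages 639--650, 2000.

\bibitem{AFLST}
G.~Ausiello, E.~Feuerstein, S.~Leonardi, L.~Stougie, and M.~Talamo.
Algorithms for the on-line travelling salesman.
\emph{Algorithmica}, 29(4):560--581, 2001.

\bibitem{BLMMSS}
G.~Bernardini, A.~Lindermayr, A.~Marchetti-Spaccamela, N.~Megow, L.~Stougie, and M.~Sweering.
A universal error measure for input predictions applied to online graph problems.
In \emph{NeurIPS}, 2022. arXiv:2205.12850.

\bibitem{BD}
A.~Birx and Y.~Disser.
Tight analysis of the Smartstart algorithm for online dial-a-ride on the line.
\emph{SIAM Journal on Discrete Mathematics}, 34(2):1409--1443, 2020.

\bibitem{Chr}
N.~Christofides.
Worst-case analysis of a new heuristic for the travelling salesman problem.
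Report 388, GSIA, Carnegie Mellon University, 1976.

\bibitem{HWLCL}
H.-Y. Hu, H.-T. Wei, M.-H. Li, K.-M. Chung, and C.-S. Liao.
Online TSP with predictions.
arXiv:2206.15364, 2022.

\bibitem{LLLS}
Y.-C. Liang, M.-H. Li, C.-S. Liao, and C.~Stein.
Waiting is worth it and can be improved with predictions.
arXiv:2507.12822, 2025.

\bibitem{PSK}
M.~Purohit, Z.~Svitkina, and R.~Kumar.
Improving online algorithms via ML predictions.
In \emph{NeurIPS}, 2018.

\end{thebibliography}

\end{document}
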